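# MRA: Optimal Annotation Complexity of Tri-level Distributionally Robust Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectangular distributionally robust preference optimization guards against changes in the probability that annotators prefer one response to another. This probability is unobserved, and the tri-level method TPO replaces it by a single recorded label. We determine how many labels the intended objective requires. For every rectangular ambiguity set on binary preferences, we characterize this number, up to constants, through an estimation problem on one comparison. For the label-flip ball of radius $\rho$, any learner limited to $k$ labels per comparison has an error floor of order $\min\{\rho,\sqrt\rho/k\}$, even with unlimited data. Multiscale re-annotation (MRA) removes the floor. For fixed $\rho$ and $2^D$ policies, it reaches excess risk $\varepsilon$ with $\Theta(D\varepsilon^{-2}\log(1/\varepsilon))$ labels. This is optimal and improves on multilevel Monte Carlo. Fixing the annotation plan in advance costs exactly a further factor $\log\log(1/\varepsilon)$, and one such plan handles the full tri-level objective.

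## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise comparisons (Rafailov et al., 2023). To protect it against distribution shift, Jian and Yang (2026) proposed TPO, whose adversary reweights groups, perturbs prompts and changes the conditional preference distribution. Its ambiguity set is rectangular: each comparison has its own ball, centered at the true preference probability. To obtain a trainable loss, they center the ball at the recorded label. Their $\widetilde O(n_{\min}^{-1/4})$ guarantee concerns the minimizer of this second objective.

The two objectives differ when annotators disagree. Suppose the first response wins 70% of the time. If every comparison splits annotators 70–30, the worst-case win probability is $0.7-\rho$. If annotators are unanimous and favor the first response on 70% of comparisons, it is $0.7(1-\rho)$. Singly labeled data cannot distinguish these populations. This raises the question of whether the stated objective is learnable, and at what annotation cost. We prove the following results.

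- **A characterization for every rectangular set.** The label complexity equals $D/\varepsilon^2$ times the cost of estimating the boundary of the set on one comparison. Consistent learning from $k$ labels per comparison is possible exactly when this boundary is a polynomial of degree at most $k$.
- **Sharp rates for the label-flip ball.** We give matching upper and lower bounds, including all logarithms and the dependence on $\rho$. Table 1 summarizes them.
- **Tri-level and general convex objectives.** One annotation plan serves all three levels and is worst-case optimal among plans fixed in advance. The same overhead suffices for every convex Lipschitz function of a conditional mean, in any dimension.

**Table 1.** The label-flip ball with $2^D$ policies. In the last column, $\rho$ is fixed and $L=\log(1/\varepsilon)$.

| Annotation scheme | Error floor | Labels for excess risk $\varepsilon$ |
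|---|---|---|
| One label per comparison, as in TPO | $\Theta(\rho)$ | infinite below the floor |
| At most $k$ labels per comparison | $\Theta(\min\{\rho,\sqrt\rho/k\})$ | infinite below the floor |
| Equal replication, best $k$ | 0 | $\Omega(D\varepsilon^{-3})$ |
| Multilevel Monte Carlo (known technique) | 0 | $O(D\varepsilon^{-2}L^2)$ |
| **MRA, offline (optimal)** | 0 | $\Theta(D\varepsilon^{-2}L\log L)$ |
| **MRA, adaptive (optimal)** | 0 | $\Theta(D\varepsilon^{-2}L)$ |

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. We write $[t]_+=\max\{t,0\}$, $\varphi(t)=\log(1+e^{-t})$, and $\sigma$ for the sigmoid. The norm of a function on $[0,1]$ is its supremum norm. The norm of a signed measure is its total variation.

**Direct Preference Optimization.** A comparison $u=(\boldsymbol h,\boldsymbol v)\sim P$ consists of a prompt embedding and an ordered response pair. Its labels are independent Bernoulli variables with mean $p(u)$, where label 1 favors the first response. We assume nothing about the function $p$. A policy $\theta$ assigns a margin $M_\theta(u)$, with loss $\varphi(M_\theta)$ on label 1 and $\varphi(-M_\theta)$ on label 0. Unless stated otherwise, the policy class $\Theta$ has at most $2^D$ elements for an integer $D\ge1$, and margins lie in $[-1,1]$ and are continuous in $\boldsymbol h$.

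**Rectangular ambiguity sets.** On each comparison, the adversary may replace $p$ by any value in $[q(p),\,1-q(1-p)]$. The *boundary* $q$ is continuous, with $0\le q(p)\le p$ and $q(1)\ge1/2$. Since $\varphi(-t)-\varphi(t)=t$, the worst-case loss and risk are

$$\psi(p,M)=\varphi(-|M|)-[M]_+q(p)-[-M]_+q(1-p),\qquad \mathcal R(\theta)=\mathbb E\,\psi(p(u),M_\theta(u)).\tag{1}$$

The *label-flip ball*, which is the total variation ball of radius $\rho\in(0,1/2]$, has $q(p)=[p-\rho]_+$. Averaging the loss trained by TPO over the label gives (1) with $q(p)=(1-\rho)p$ instead.

**Tri-level objective.** With $m$ groups and a nonempty set $\mathcal U^\omega$ of mixture weights, define

$$\mathcal R_{\rm tri}(\theta)=\sup_{\omega\in\mathcal U^\omega}\sum_{g=1}^m\omega_g\mathcal R_g(\theta),\qquad \mathcal R_g(\theta)=\sup_{\boldsymbol h'}\mathbb E_{P_g}\psi_g\big(p_g(u),M_\theta(\boldsymbol h',\boldsymbol v)\big).\tag{2}$$

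The last supremum is over randomized perturbations with $\frac12\mathbb E\|\boldsymbol h'-\boldsymbol h\|_2^2\le\rho_g^X$. This is the Wasserstein model of Jian and Yang, with each preference ball kept at its true center.

**Annotation model.** A learner draws a bounded number of comparisons for free, requests a bounded number of labels on them in any adaptive order, and returns $\hat\theta\in\Theta$. Its *cost* is its largest expected number of labels over instances $(P,p)$. It is *$\varepsilon$-accurate* if, on every instance, its excess risk over $\Theta$ is at most $\varepsilon$ with probability at least $0.9$. It is *offline* if it fixes all label counts before seeing any label.

Let $N(\varepsilon)$ be the least cost of an $\varepsilon$-accurate learner for (1), in the worst case over classes $\Theta$. Define $N^{\rm off}(\varepsilon)$ in the same way for offline learners.

## 3 Method

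### 3.1 Reduction to a Single Comparison

A *rule* reads a bounded, possibly random number $\tau$ of Bernoulli$(p)$ labels and returns a bounded real number $T$. Define

$$\Gamma(\varepsilon)=\inf\Big\{\sup_p\mathbb E_p\tau:\ |\mathbb E_pT-q(p)|\le\varepsilon\ \text{ and }\ \operatorname{Var}_pT\le1\ \text{ for all }p\Big\}.$$

Define $\Gamma^{\rm off}$ by also requiring $\tau$ to be independent of the labels.

**Theorem 1 (Annotation complexity).** *For every boundary $q$ and every $0<\varepsilon\le1/100$,*

$$c\,\frac{D}{\varepsilon^2}\,\Gamma(20\varepsilon)\ \le\ N(\varepsilon)\ \le\ C\,\frac{D}{\varepsilon^2}\,\Gamma(\varepsilon/4).$$

*The same inequalities relate $N^{\rm off}$ to $\Gamma^{\rm off}$.* The proof is in Appendix A.1.

An optimal learner can therefore treat comparisons independently. It needs no knowledge of the policy class while collecting labels.

### 3.2 Learnability of Rectangular Ambiguity Sets

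Let $e_j$ be the least uniform error with which a polynomial of degree at most $j$ approximates $q$ on $[0,1]$.

**Theorem 2 (Learnability).** *For every boundary $q$:*

1. *With at most $k$ labels per comparison, every accuracy $\varepsilon>2e_k$ is attainable. For some class of two policies, no accuracy $0<\varepsilon\le e_k/20$ is attainable at any cost.*
2. *For $0<\varepsilon\le1/5$,*

$$c\Big(1+\sup_{j\ge1}\frac{j^2[e_j-\varepsilon]_+^2}{1+\log j}\Big)\le\Gamma(\varepsilon)\le\Gamma^{\rm off}(\varepsilon)\le C\Big(1+\sum_{j\ge1:\,e_j>\varepsilon}e_j\Big)^2.$$

The proof is in Appendix A.2.

**Remark 1.** Since $q(0)=0$, the boundaries $q(p)=(1-\rho)p$ are the only ones consistently learnable from single labels. These are exactly the preference models that TPO trains. At the other extreme, a conditional ball $\{Q:\mathrm{KL}(Q\|P)\le\rho\}$ of fixed radius has $N(\varepsilon)=\exp(\Theta(1/\varepsilon))$, as Appendix A.2 shows.

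### 3.3 Finite-Sample Guarantees

**Theorem 3 (Sharp rates for the label-flip ball).** *Let $q(p)=[p-\rho]_+$ with $0<\rho\le1/2$. Let $0<\varepsilon\le1/5$, $k\ge1$ and $L_\rho=\log(3+\rho/\varepsilon)$. Then*

$$e_k\asymp\min\Big\{\rho,\frac{\sqrt\rho}{k}\Big\},\qquad \Gamma(\varepsilon)\asymp1+\rho L_\rho,\qquad \Gamma^{\rm off}(\varepsilon)\asymp1+\rho L_\rho\log(2L_\rho).$$

*Consequently, for $\varepsilon\le1/100$,*

$$N(\varepsilon)\asymp\frac D{\varepsilon^2}\big(1+\rho L_\rho\big),\qquad N^{\rm off}(\varepsilon)\asymp\frac D{\varepsilon^2}\big(1+\rho L_\rho\log(2L_\rho)\big).$$

The proof is in Appendix A.4. The obstruction also applies to parameter estimation in the log-linear model of Jian and Yang.

**Corollary 1.** *Consider the label-flip ball and $\varepsilon\le1/100$.*

1. *If $\varepsilon\le c\rho$, giving the same number of labels to every annotated comparison costs at least $cD\sqrt\rho\,\varepsilon^{-3}$ in the worst case.*
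2. *Let $\rho\le1/4$ and $M_\theta\equiv\theta\in[-1,1]$. Estimating the minimizer of (1) within $\varepsilon$, with probability $0.9$, costs at least $c\varepsilon^{-2}\Gamma(20\varepsilon)$, and at least $c\varepsilon^{-2}\Gamma^{\rm off}(20\varepsilon)$ offline. With at most $k$ labels per comparison, it is impossible if $\varepsilon\le e_k/20$.*

The proof is in Appendix A.5. In the next two theorems, $\varepsilon\le1/100$ and $L=\log(1/\varepsilon)$.

**Theorem 4 (Tri-level learning).** *There is an offline annotation plan, depending only on $m,D,\varepsilon$, with cost*

$$Cm\big(D+\log(m/\varepsilon)\big)\,\varepsilon^{-2}L\log L.$$

*It yields an $\varepsilon$-accurate learner for (2) for every choice of $\mathcal U^\omega$, prompt radii $\rho_g^X$, and convex 1-Lipschitz boundaries $q_g$.*

*Conversely, fix a label-flip radius $\rho$ and any prompt radii, and let $\mathcal U^\omega$ be the simplex. In the worst case, every $\varepsilon$-accurate offline learner costs at least $c_\rho mD\varepsilon^{-2}L\log L$, and every $\varepsilon$-accurate learner costs at least $c_\rho D\varepsilon^{-2}L$.*

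The proof is in Appendix A.6. The offline bounds match when $D\ge\log(m/\varepsilon)$.

The last theorem allows richer labels, such as ties, ratings or rankings.

**Theorem 5 (Convex functions of a mean).** *There is a bounded random sample size $\tau$, whose law depends only on $\varepsilon$, with $\mathbb E\tau\le CL\log L$ and the following property. Let $\mathcal Y$ be a finite subset of a Euclidean unit ball of any dimension, and let $f$ be convex and 1-Lipschitz. Then $f(\mathbb EY)$ has an estimator from $\tau$ samples with bias at most $\varepsilon$ and variance at most $C$, under every law of $Y$ on $\mathcal Y$.*

The proof is in Appendix A.7.

**Remark 2.** It follows that such a nested expectation $\mathbb Ef(\mathbb E[Y\mid X])$ can be estimated within $\varepsilon$ from $O(\varepsilon^{-2}L\log L)$ samples, with no regularity assumption on the conditional mean. The proof of Corollary 1 is a lower bound for estimating $\mathbb E[p(u)-\rho]_+$. Hence this rate is optimal offline, and no adaptive method uniformly attains the ordinary Monte Carlo cost $\varepsilon^{-2}$.

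## 4 Implementation Algorithm

### 4.1 Multiscale Re-annotation

Since $[p-\rho]_+=p-\rho+[\rho-p]_+$, it suffices to estimate a hinge $[a-p]_+$. Fix $0<a\le v\le1$ and put $x=a-p$. A *batch of strength $w\ge1$ at scale $r\le v$* reads $\lceil wv/r^2\rceil$ fresh labels and returns $a$ minus their average.

We test whether $x$ exceeds successively smaller positive thresholds. Keeping the thresholds away from zero means that consecutive tests are likely to disagree at only a bounded number of scales. A standard multilevel estimator pays variance at every scale when $x=0$.

**Algorithm 1: MRA for $[a-p]_+$.**

*Input:* $a$, $v$ and a number of scales $J\ge1$. Set $r_l=2^{1-l}v$ and $w=C_0\log(2J)$, for a large universal constant $C_0$.

Independently for $l=1,\dots,J$:

1. With probability $1-r_l^2$, set $T_l=0$ and skip this scale. Otherwise set $W=1$.
2. *(Adaptive version only.)* For $i=0,\dots,\lceil\log_2w\rceil-1$, take a batch of strength $2^i$ at scale $r_l$. If its value lies outside $[r_l/4,8r_l]$, then with probability $3/4$ set $W=T_l=0$ and leave this scale, and with probability $1/4$ multiply $W$ by 4.
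3. Take batches $\hat x,\tilde x$ at scale $r_l$ and $\hat x'$ at scale $r_{l-1}$, all of strength $w$. Set
$$G_l=\big(\mathbf 1[\hat x\ge r_l]-\mathbf 1[\hat x'\ge r_{l-1}]\big)\tilde x,\qquad T_l=WG_l/r_l^2.$$
For $l=1$, omit $\hat x'$ and take its indicator to be zero.

*Return* $T=\sum_lT_l$.

**Proposition 1.** *For every $p$, both versions have bias at most $Cv2^{-J}$ and variance at most $C$. The adaptive version uses at most $CvJ$ labels in expectation. The offline version uses at most $CvJ\log(2J)$, and its label requests do not depend on $a$.* The proof is in Appendix A.3.

### 4.2 Optimization Algorithm

For log-linear policies, (1) can be minimized by DPO with modified labels. Let $M_\theta=\theta^\top z(u)$ with $\|z\|_2\le1$ and $\|\theta\|_2\le B$. At each step, draw a comparison. If $M_\theta\ge0$, let $\tilde Y$ be a rule's estimate of $q(p)$. Otherwise, run the rule on reversed labels and let $\tilde Y$ be one minus its output.

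By (1), the conditional mean of $(\sigma(M_\theta)-\tilde Y)z$ is within $\eta$ of a subgradient, where $\eta\le1$ is the bias of the rule. Its second moment is bounded. The standard analysis of averaged projected stochastic subgradient descent therefore gives expected excess risk $CB/\sqrt n+2B\eta$ after $n$ steps, in any dimension.

## 5 Related Work

**Robust Preference Optimization.** Earlier methods address joint distribution shift (Xu et al., 2025), group shift (Ramesh et al., 2024) and random label flips (Chowdhury et al., 2024). The rectangular tri-level model is due to Jian and Yang (2026). Duchi et al. (2023) study a related objective that is nonlinear in the conditional risk, and control it through smoothness. Barber (2020) shows how little singly labeled data reveal about conditional probabilities without such assumptions.

**Functional Estimation.** Lower bounds by moment matching come from Lepski et al. (1999) and Cai and Low (2011). Tian et al. (2017) and Vinayak et al. (2019) obtain the resolution $1/k$ for populations of coins, and Jiao et al. (2018) use the approximation of a kink near an endpoint. Theorem 2 and the rate for $e_k$ follow these ideas. Theorem 1 extends the duality approach of Polyanskiy and Wu (2019) to learning with adaptively stopped, priced observations. Lee and Valiant (2021) abandon uninformative coins early when the biases have a known gap.

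**Nested Simulation.** Telescoping over scales and sampling the scales at random are standard (Giles, 2008; Rhee and Glynn, 2015). Multilevel methods have been applied to robust optimization (Levy et al., 2020), and Şen et al. (2026) study deeper nested objectives. The closest bound to ours is that of Bujok et al. (2015), who obtain cost $O(\varepsilon^{-2}L^2)$ for Lipschitz functions of a Bernoulli mean. The known $O(\varepsilon^{-2})$ bounds for functions with kinks restrict the probability mass near the kinks (Bujok et al., 2015; Giles and Goda, 2019). Our results determine the cost without that restriction.

## 6 Conclusion

The label-flip objective underlying TPO cannot be learned consistently from any fixed number of labels per comparison. Re-annotating a small fraction of comparisons at many scales makes it learnable with a logarithmic overhead, and this overhead is necessary. For other rectangular sets, the annotation cost is determined by how hard it is to estimate the boundary of the set.

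## A Proofs

### A.1 Proof of Theorem 1

**Upper bound.** We use the standard median-of-means bound: $O(\varepsilon^{-2}\log(2H))$ independent samples suffice to estimate $H$ means of bounded variance, all within $\varepsilon$, with probability $0.9$.

On each comparison, run a rule of bias $\varepsilon/4$ once on the labels and once on fresh reversed labels. Substitute the outputs for $q(p)$ and $q(1-p)$ in (1). For each policy this estimates $\mathcal R(\theta)$ with bias at most $\varepsilon/4$ and bounded variance. With $CD/\varepsilon^2$ comparisons, all risks are estimated within $\varepsilon/2$, and we return the minimizer of the estimates.

**Lower bound.** For a prior $\pi$ on $p$ and a function $s:[0,1]\to[-1,1]$, write $Z_t=\mathbb E_\pi[s(p)\mid Y_1,\dots,Y_t]$.

**Lemma 1.** *Suppose $\mathbb E_\pi s=0$ and $\mathbb E_\pi[sq]\ge\Delta\ge20\varepsilon$. Suppose also that*

$$\mathbb E_\pi Z_\tau^2\le I\,\mathbb E_\pi\tau\tag{3}$$

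*for every stopping time the learner may apply to a comparison. These are all bounded stopping times in general, and the constants for offline learners. Then, for some class of $2^D$ policies, every $\varepsilon$-accurate learner of cost $N$ satisfies $IN\ge cD\Delta^2/\varepsilon^2$.*

*Proof.* Scale $s$ down so that $\mathbb E_\pi[sq]=\Delta$, and set $\lambda=10\varepsilon/\Delta\le1/2$. Use $2D$ equally likely cells $(j,b)\in[D]\times\{\pm1\}$. Policy $\theta\in\{\pm1\}^D$ has margin 1 on the cells $(j,\theta_j)$ and margin 0 elsewhere.

Under hypothesis $\xi\in\{\pm1\}^D$, each comparison in cell $(j,b)$ receives an independent $p$ with law $(1+\lambda b\xi_js)\pi$. By (1), the excess risk of $\theta$ is $10\varepsilon$ times the fraction of coordinates where $\theta$ and $\xi$ differ.

This experiment is a limit of mixtures of valid instances. Attach to each comparison a uniform tag from a large finite set, and draw $p$ once for each cell and tag. As the tag set grows, the probability of a repeated tag vanishes and all risks converge in probability. An accurate learner therefore errs on an expected fraction at most $0.19$ of the coordinates.

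Let $\xi^j$ be $\xi$ with coordinate $j$ reversed. The likelihood ratio between the transcripts under $\xi$ and $\xi^j$ is a product of factors $(1\pm\lambda Z_\tau)/(1\mp\lambda Z_\tau)$, one for each comparison in cells $(j,\pm1)$. Fix all randomness except the bias and label sequence of one such comparison. Its label count $\tau$ is then a stopping time. Bounding KL divergence by $\chi^2$ divergence, its contribution to the KL divergence is at most

$$\mathbb E_\pi\frac{4\lambda^2Z_\tau^2}{1\mp\lambda Z_\tau}\le8\lambda^2I\,\mathbb E_\pi\tau\le16\lambda^2I\,\mathbb E_\xi\tau.$$

The KL divergence, averaged over $j$ and $\xi$, is thus at most $16\lambda^2IN/D$. If this were at most $1/2$, Pinsker's inequality would bound the average total variation distance by $1/2$. The average coordinate error would then be at least $1/4$, a contradiction. ∎

We now construct $\pi$ and $s$. Put $\eta=20\varepsilon$ and take $0<K<\Gamma(\eta)$. Let $\mathcal K\subset C[0,1]^3$ be the convex cone generated by the triples $(\mathbb E_pT,\mathbb E_pT^2,\mathbb E_p\tau)$ of all rules.

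Each $(f_1,f_2,f_3)\in\mathcal K$ is a finite combination of such triples with coefficients in $[0,1]$, allowing repetitions. Run each of these rules independently, with probability equal to its coefficient, and add the outputs. This gives a rule with mean $f_1$, variance at most $f_2$ and expected label count $f_3$. Hence $\mathcal K$ is disjoint from the open convex set

$$\mathcal O=\{\|f_1-q\|<\eta,\ f_2<1,\ f_3<K\}.$$

By the Hahn–Banach and Riesz theorems, there are signed measures $\nu,\alpha,\beta$, not all zero, such that

$$\int f_1\,d\nu-\int f_2\,d\alpha-\int f_3\,d\beta$$

is nonpositive on $\mathcal K$ and nonnegative on $\mathcal O$. Since $f_2$ and $f_3$ are unbounded below in $\mathcal O$, we have $\alpha,\beta\ge0$. Taking the infimum over $\mathcal O$ gives

$$\int q\,d\nu\ge\eta\|\nu\|+\|\alpha\|+K\|\beta\|.$$

Rescale so that $\pi=\eta|\nu|+\alpha+K\beta$ is a probability measure, and let $s=\eta\,d\nu/d\pi$. Then $|s|\le1$ and $\mathbb E_\pi[sq]\ge\eta$. Every rule satisfies

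$$\eta^{-1}\mathbb E_\pi[sT]\le\mathbb E_\pi T^2+K^{-1}\mathbb E_\pi\tau.$$

Choosing $T=Z_\tau/(2\eta)$ proves (3) with $I=4\eta^2/K$. The choice $\tau=0$ gives $\mathbb E_\pi s=0$. Lemma 1 now yields $N(\varepsilon)\ge cDK/\varepsilon^2$, and we let $K\uparrow\Gamma(\eta)$. Restricting every rule to be offline proves the offline statement. ∎

### A.2 Proof of Theorem 2

**Part 1.** A polynomial of degree at most $k$ has an unbiased estimator from $k$ labels, since $\mathbb E_p[Y_1\cdots Y_i]=p^i$. Use the best approximant of $q$ in (1). By the law of large numbers, all risks are estimated within $e_k+o(1)$, which proves the upper bound.

If $e_k>0$, Hahn–Banach gives a signed measure $\nu$ of norm 1 that annihilates polynomials of degree at most $k$ and satisfies $\int q\,d\nu=e_k$. Take $\pi=|\nu|$ and $s=d\nu/d\pi$. Then $Z_t=0$ for $t\le k$. Lemma 1, with $I=0$ and $D=1$, rules out an accurate learner.

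**Part 2, upper bound.** Let $B_kQ(p)=\mathbb E_pQ(\hat p_k)$, where $\hat p_k$ is the average of $k$ labels. This operator does not increase the degree of a polynomial. For $Q$ of degree at most $j$, we use the classical inequalities (DeVore and Lorentz, 1993)

$$\|B_kQ-Q\|\le\frac Ck\|p(1-p)Q''\|,\qquad \|p(1-p)Q''\|\le Cj^2\|Q\|.$$

For $k=C'j^2$ with a large integer $C'$, the operator $B_k$ on these polynomials therefore has an inverse of norm at most 2. Thus $(B_k^{-1}Q)(\hat p_k)$ is unbiased for $Q(p)$ and bounded by $2\|Q\|$.

Let $P_l$ be the best approximant of degree $2^l$, and let $J$ be the first index with $e_{2^J}\le\varepsilon$. Write $P_J=P_0+\sum_{l=1}^J(P_l-P_{l-1})$. The terms have norms at most $b_0=2$ and $b_l=2e_{2^{l-1}}$. Put

$$S_-=\sum_{l=0}^Jb_l2^{-l},\qquad S_+=\sum_{l=0}^Jb_l2^l.$$

Select term $l$ with probability $b_l2^{-l}/S_-$, estimate it, and divide by that probability. The result has mean $P_J(p)$, second moment at most $4S_-S_+$, and expected cost at most $CS_+/S_-$. Averaging $\lceil4S_-S_+\rceil$ copies gives variance at most 1 at cost $CS_+^2$. Since $e_j$ is nonincreasing, $S_+\le C(1+\sum_{j\ge1:e_j>\varepsilon}e_j)$.

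**Part 2, lower bound.** Take a feasible rule of cost $K$. Since $\varepsilon\le1/5$,

$$\mathbb E_pT^2\le3\quad\text{for all }p.\tag{4}$$

We have $\mathbb E_1T-\mathbb E_0T\ge1/10$, and the event $\tau=0$ contributes equally to both means. Hence $1/10\le2\sqrt{3K}$, so $K\ge c$.

For an integer $t\ge1$, Cauchy–Schwarz gives $|\mathbb E_p[T;\tau>t]|\le\sqrt{3K/t}$. The remaining part of the mean is

$$Q(p)=\mathbb E_p[T;\tau\le t]=\sum_{i=0}^ta_i\binom ti p^i(1-p)^{t-i},$$

where $a_i$ is the conditional mean of $T\mathbf 1[\tau\le t]$ given $i$ ones among the first $t$ labels. At $p=i/t$, this conditioning event has probability at least $1/(t+1)$. So (4) gives $a_i^2\le3(t+1)$.

On the complex ellipse $|z|+|1-z|\le\cosh y$, it follows that $|Q(z)|\le\sqrt{3(t+1)}\exp(ty^2/2)$. Bernstein's theorem states that an analytic function bounded by $A$ on this ellipse has a degree-$j$ approximant on $[0,1]$ with error at most $2A\exp(-jy)/(\exp(y)-1)$ (DeVore and Lorentz, 1993). Taking $y=j/t$ gives

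$$e_j\le\varepsilon+\sqrt{3K/t}+2\sqrt{3(t+1)}\,\frac tj\exp\Big(-\frac{j^2}{2t}\Big).$$

Choose $t=\lfloor j^2/(6+6\log j)\rfloor$. The last term is at most $C/j$. Since $K\ge c$, we obtain $e_j\le\varepsilon+C\sqrt{K(1+\log j)}/j$. If this $t$ is zero, then $j$ is bounded and the same conclusion follows from $K\ge c$. ∎

**The KL ball in Remark 1.** Its upper endpoint $\bar q(p)=1-q(1-p)$ is concave and nondecreasing, with $\bar q(0)=0$. For $y\ge p$, the binary divergence $\mathrm{KL}(y\|p)$ lies between $y\log(1/p)-\log2$ and $y\log(1/p)$. So $\bar q(p)=\Theta(1/\log(1/p))$ as $p\to0$.

Jackson's theorem gives $e_j\le C\bar q(1/j)$. Markov's inequality $\|Q'\|\le2j^2\|Q\|$ gives $\bar q(j^{-3})\le2e_j+4/j$. Hence $e_j=\Theta(1/\log j)$, and Theorems 1 and 2 give the claim.

### A.3 Proof of Proposition 1

Consider a batch $\hat x$ of strength $w'\ge1$ at scale $r$, and put $y=\max\{1,|x|/r\}$. Then $p\le v+|x|\le2vy$. Bernstein's concentration inequality and a variance computation give

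$$\Pr(|\hat x-x|\ge ry/8)\le2\exp(-w'y/320),\qquad \mathbb E\hat x^2\le3r^2y^2.\tag{5}$$

**Bias.** Given entry to a scale, $W$ has mean 1 and is independent of the batches that define $G_l$. The means therefore telescope:

$$\mathbb ET=x\Pr(\hat x\ge r_J),$$

where $\hat x$ is a batch at the last scale. If $|x|\le2r_J$, this differs from $[x]_+$ by at most $2r_J$. Otherwise (5) bounds the difference by $2r_Jy\exp(-y/320)\le Cr_J$.

**Variance.** Call scale $l$ *critical* if $x\in[r_l/2,4r_l]$. At most four scales are critical, and on them $\mathbb EG_l^2\le Cr_l^2$.

On any other scale, the two indicators agree unless one of their batches deviates as in (5). Since $\tilde x$ is independent of both,

$$\mathbb EG_l^2\le12r_l^2y^2\exp(-wy/640)\le Cr_l^2\exp(-cw).$$

Let $f_i$ be the probability that batch $i$ in step 2 falls outside $[r_l/4,8r_l]$. Then $\mathbb EW^2=\prod_i(1+3f_i)\le4w^2$. On a critical scale, (5) gives $f_i\le2\exp(-c2^i)$, so $\mathbb EW^2\le C$. In the offline version, $W=1$. By independence across scales, for large $C_0$,

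$$\operatorname{Var}T\le\sum_l\frac{\mathbb EW^2\,\mathbb EG_l^2}{r_l^2}\le C+CJw^2\exp(-cw)\le C.$$

**Cost.** Scale $l$ is entered with probability $r_l^2$ and uses at most $Cwv/r_l^2$ labels. This proves the offline bound.

For the adaptive version, all but eight scales have $x\notin[r_l/8,16r_l]$. On those scales, (5) gives $1-f_i\le2\exp(-c2^i)$. The probability of surviving $i$ batches is then at most

$$\prod_{j<i}\big(1/4+2\exp(-c2^j)\big)\le C4^{-i}.$$

Batch sizes grow as $2^i$, so each such scale costs at most $Cv$ in expectation, including step 3. The total is at most $Cv(J+w)\le CvJ$. ∎

### A.4 Proof of Theorem 3

**Approximation error.** For $k\ge1$, the functions $q$ and $f(p)=\min\{p,\rho\}=p-q(p)$ have the same approximation error. Define

$$\Omega(t)=\sup|f(p+r)+f(p-r)-2f(p)|,$$

with the supremum over $0\le r\le t\sqrt{p(1-p)}$ and $p\pm r\in[0,1]$. Ditzian and Totik (1987, Theorems 7.2.1 and 7.2.4) prove that, for $n\ge3$,

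$$e_n(f)\le C\Omega(1/n),\qquad \Omega(1/n)\le Cn^{-2}\sum_{j=0}^n(j+1)e_j(f).$$

The absolute second difference equals $[r-|p-\rho|]_+$. It is at most $2\rho$. Using $\sqrt p\le\sqrt\rho+\sqrt{|p-\rho|}$, it is also at most $t\sqrt\rho+t^2/4$. Thus $\Omega(t)\le C\min\{\rho,t\sqrt\rho\}$. Together with $e_j(f)\le\rho$, this proves the upper bound and shows that $(j+1)e_j(f)\le C\sqrt\rho$ for all $j\ge0$.

For $n\ge k\ge\rho^{-1/2}$, evaluating the second difference at $p=\rho$ gives

$$\sqrt{\rho/2}\,/n\le\Omega(1/n)\le C\big(k\sqrt\rho/n^2+e_k\big).$$

Taking $n$ to be a large constant multiple of $k$ yields $e_k\ge c\sqrt\rho/k$. Monotonicity gives $e_k\ge c\rho$ for smaller $k$.

**Upper bounds on $\Gamma$ and $\Gamma^{\rm off}$.** Estimate $p-\rho$ with one label. Add the output of Algorithm 1 with $a=v=\rho$ and $J=\lceil CL_\rho\rceil$. Averaging a constant number of copies reduces the variance to 1.

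**A stopping-time inequality.** In the rest of this subsection, $\mathbb E$ denotes expectation at $p=\rho$. For $0<r\le\rho/2$, set

$$\kappa=\frac{r^2}{\rho(1-\rho)},\qquad X_t=\frac{r(Y_t-\rho)}{\rho(1-\rho)}.$$

Then $\mathbb EX_t=0$, $\mathbb EX_t^2=\kappa\le1/4$ and $X_t^2\le\kappa/\rho$. The likelihood ratios of $p=\rho\pm r$ are $\prod_{i\le t}(1\pm X_i)$. Their half-sum $U_t$ and half-difference $V_t$ are martingales with $U_0=1$, $V_0=0$ and

$$U_{t+1}-U_t=X_{t+1}V_t,\qquad V_{t+1}-V_t=X_{t+1}U_t.$$

**Lemma 2.** *For every bounded, possibly randomized stopping time $\tau$,*

$$\mathbb E\frac{(U_\tau-1)^2}{U_\tau+1}\le C\,\mathbb E\Big[\min\{\kappa\tau,1\}^2+\frac{\kappa^2\tau}{\rho}\Big].$$

*Proof.* Let $\zeta$ be the first time at which $U_t\ge2$ or $t\ge1/\kappa$, and put $\tau'=\min\{\tau,\zeta\}$. On the event $\tau>\zeta$, the fraction is at most $U_\tau+1$. Its conditional mean at time $\zeta$ is therefore at most

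$$U_\zeta+1\le3(U_\zeta-1)^2+3\cdot\mathbf 1[\kappa\tau\ge1].$$

Writing $A=\mathbb E\sum_{t<\tau'}V_t^2$, we have $\mathbb E(U_{\tau'}-1)^2=\kappa A$. So the left side of the lemma is at most $3\kappa A+3\Pr(\kappa\tau\ge1)$.

The process $tV_t^2$ has conditional drift at least $V_t^2$. Hence

$$A\le\mathbb E[\tau'V_{\tau'}^2]\le\big(\mathbb E\tau'^2\;\mathbb EV_{\tau'}^4\big)^{1/2}.$$

Before time $\zeta$, the increment $\delta$ of $V_t$ has conditional mean zero, second moment at most $4\kappa$, and fourth moment at most $16\kappa^2/\rho$. Using

$$(V+\delta)^4\le V^4+4V^3\delta+8V^2\delta^2+3\delta^4,$$

we obtain $\mathbb EV_{\tau'}^4\le32\kappa A+48\kappa^2\mathbb E\tau'/\rho$. Solving the resulting quadratic inequality gives $A\le C\kappa\,\mathbb E[\tau'^2+\tau'/\rho]$. The lemma follows because $\kappa\tau'\le2\min\{\kappa\tau,1\}$. ∎

**Adaptive lower bound.** Let $J=\lfloor\log_2(\rho/(8\varepsilon))\rfloor$. If $J<3$, both lower bounds follow from $\Gamma\ge c$. Otherwise use the scales $r_l=\rho2^{-l}$ for $1\le l\le J$, with corresponding $\kappa_l$ and $U^l$.

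The second difference of $q$ at $\rho$ with step $r_l$ equals $r_l$. Every feasible rule therefore satisfies

$$\mathbb E[T(U^l_\tau-1)]\ge(r_l-4\varepsilon)/2\ge r_l/4.\tag{6}$$

By (4) and a change of measure, $\mathbb E[T^2(U^l_\tau+1)]\le6$. Apply Cauchy–Schwarz and Lemma 2 to (6), and divide by $\kappa_l$:

$$\rho\le C\,\mathbb E\Big[\frac{\min\{\kappa_l\tau,1\}^2}{\kappa_l}+\frac{\kappa_l\tau}{\rho}\Big].$$

The $\kappa_l$ form a geometric sequence. Thus $\sum_l\min\{\kappa_lt,1\}^2/\kappa_l\le Ct$ for every $t\ge0$, and $\sum_l\kappa_l\le\rho$. Summing over $l$ gives $\rho J\le C\,\mathbb E\tau$.

**Offline lower bound.** Now $\tau$ is independent of the labels. By (6),

$$J/4\le\sum_l\mathbb E[T(U^l_\tau-1)]/r_l.\tag{7}$$

Call $l$ *coarse* if $\kappa_l\tau>\frac12\log J$, and *fine* otherwise.

Since $\mathbb E[U^l_\tau\mid\tau]=1$, two applications of Cauchy–Schwarz bound the coarse part of (7) by

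$$\sum_l\frac{\sqrt{12\Pr(l\text{ is coarse})}}{r_l}\le\Big(12J\,\mathbb E\sum_{l\text{ coarse}}r_l^{-2}\Big)^{1/2}\le C\Big(\frac{J\,\mathbb E\tau}{\rho\log J}\Big)^{1/2}.$$

If $l$ is fine when $\tau=t$, then

$$\mathbb E(U_t^l-1)^2=\frac{(1+\kappa_l)^t+(1-\kappa_l)^t}{2}-1\le\cosh(\kappa_lt)-1\le(\kappa_lt)^2\sqrt J.$$

Given $\tau=t$, the sum of $(U_t^l-1)/r_l$ over fine scales therefore has $L^2$ norm at most

$$CJ^{1/4}\sqrt{t/\rho}\sum_{l\text{ fine}}\sqrt{\kappa_lt}\le CJ^{1/4}\sqrt{t\log J/\rho}.$$

By (4) and the inequality $\sqrt J\log J\le CJ/\log J$, the fine part of (7) obeys the same bound as the coarse part. Hence $\mathbb E\tau\ge c\rho J\log J$.

Theorem 1 converts these bounds into the statements about $N$ and $N^{\rm off}$. ∎

### A.5 Proof of Corollary 1

For part 1, Theorems 2 and 3 force the common label count $k$ to be at least $c\sqrt\rho/\varepsilon$. Apply Lemma 1 with $\pi$ uniform on $\{0,1\}$, $s(p)=2p-1$ and $\Delta=1/4$. For $\tau\in\{0,k\}$, inequality (3) holds with $I=1/k$. The cost is thus at least $cDk/\varepsilon^2$.

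For part 2, take $\pi$ and $s$ from Appendix A.1, or from Appendix A.2 when label counts are capped. Normalize $s$ and define $\lambda$ as in Lemma 1. Give a marked fraction $1/20$ of the comparisons the law $(1\pm\lambda s)\pi$. On the others let $p\in\{0,1\}$, in fixed proportions that contribute $0.55$ to $\mathbb Eq(p)$. This is possible because $q(1)\ge3/4$.

By (1), the minimizer satisfies $\sigma(\theta^\star)=\mathbb Eq(p)\in[0.55,0.6]$. Under the two hypotheses, the values of $\mathbb Eq(p)$ differ by $\varepsilon$, so the minimizers differ by at least $4\varepsilon$. An accurate estimator distinguishes the hypotheses with probability $0.9$, which requires KL divergence above $1/2$. As in Lemma 1, this divergence is at most $16\lambda^2IN$. Substituting the values of $I$ proves the claims. ∎

### A.6 Proof of Theorem 4

**Upper bound.** For $\rho_g^X>0$, Wasserstein duality (Zhang et al., 2025) gives

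$$\mathcal R_g(\theta)=\inf_{\gamma\ge0}\big\{\gamma\rho_g^X+\mathbb E_{P_g}F(p_g(u))\big\},$$

where

$$F(p)=\sup_{\boldsymbol h'}\Big\{\psi_g(p,M_\theta(\boldsymbol h',\boldsymbol v))-\frac\gamma2\|\boldsymbol h'-\boldsymbol h\|_2^2\Big\}.$$

The function $F$ depends on $g,\theta,\gamma,u$ and is known to the learner. It takes values in $[0,2]$ and is nonincreasing in $\gamma$. Restricting $\gamma\rho_g^X$ to multiples of $\varepsilon/6$ in $[0,3]$ therefore changes the infimum by at most $\varepsilon/6$. If $\rho_g^X=0$, set $\boldsymbol h'=\boldsymbol h$ and omit $\gamma$.

The function $F$ is 1-Lipschitz. By (1) and $|M_\theta|\le1$, the function $F(p)+q_g(p)+q_g(1-p)$ is a supremum of convex 2-Lipschitz functions. So $F$ is a difference of two convex 2-Lipschitz functions, and $F'$ has total variation at most 8. It follows that

$$F(p)=F(1)+\int_{(0,1]}[a-p]_+\,\nu(da),\qquad\|\nu\|\le9.$$

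Run the offline version of Algorithm 1 with $v=1$ and $J=\lceil CL\rceil$. The same labels give an estimate $T^{(a)}$ for every $a$. By Proposition 1 and Minkowski's inequality, $F(1)+\int T^{(a)}\nu(da)$ has bias at most $\varepsilon/6$ and bounded variance.

There are at most $Cm2^D/\varepsilon$ triples $(g,\theta,\gamma)$. With $C(D+\log(m/\varepsilon))/\varepsilon^2$ comparisons per group, median of means estimates all the corresponding expectations within $\varepsilon/6$. Every $\mathcal R_g(\theta)$, and hence every $\mathcal R_{\rm tri}(\theta)$, is then known within $\varepsilon/2$. Return the minimizer of the estimates.

**Lower bounds.** Encode the cells of Lemma 1 in the responses, so that prompt perturbations have no effect. Making all groups identical gives the adaptive bound from Theorem 3.

For an offline learner, give all groups the same law of unlabeled comparisons. Some group receives at most a fraction $1/m$ of the expected labels, whatever the preference probabilities are. Place the hard instance in that group and set $p\equiv1$ in the others. Margins are nonnegative and $q$ is nondecreasing, so the chosen group has the largest risk under every policy. The proof of Lemma 1 counts only labels from that group, which gives the factor $m$. ∎

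### A.7 Proof of Theorem 5

Assume $f(0)=0$. Let $r_l=2^{-l}$, $w=\lceil C\log(2J)\rceil$ and $k_l=w4^l$. Draw a level $l\in\{0,\dots,J\}$ with probability $\lambda_l$ proportional to $4^{-l}$, and take $\tau=2k_l$ samples. Then $\mathbb E\tau\le2w(J+1)$.

For a law $p$ on $\mathcal Y$ with mean $\mu$, define

$$\Phi(T,p)=\mathbb E_pT^2+4^J\big(\mathbb E_pT-f(\mu)\big)^2.$$

It suffices to find $T$ with $\sup_p\Phi(T,p)\le C$ and then take $J=\lceil CL\rceil$. The function $\Phi$ is convex in $T$ and continuous in $p$ on a compact simplex. The minimax theorem (Fan, 1953) gives $\inf_T\sup_p\Phi=\sup_\pi\inf_T\int\Phi\,d\pi$. We may therefore fix a prior $\pi$ and let $T$ depend on it. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm under this prior.

**The estimator.** Let $A$ be the affine function that supports $f$ at $\mu$ and has the smallest gradient. Then $|\nabla A|\le1$, and $|A|\le3$ on the unit ball. For every $l\ge0$, let $\mathbb E_l$ denote conditioning on the first $k_l$ samples, and put

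$$A_l=\mathbb E_lA,\qquad \mu_l=\mathbb E_l\mu,\qquad A_{-1}=0.$$

At level $l$, return $T=(A_l-A_{l-1})(\tilde\mu)/\lambda_l$, where $\tilde\mu$ is the average of the second half of the sample. Then $\mathbb E_pT=\mathbb E_pA_J(\mu)$.

The gradients $\nabla A_l$ form a martingale bounded by 1. Their increments $\delta_l=\nabla A_l-\nabla A_{l-1}$ therefore satisfy

$$\sum_{l\ge1}\|\delta_l\|_2^2\le1.\tag{8}$$

**Posterior concentration.** The average $\hat\mu_l$ of the first $k_l$ samples satisfies $\Pr(|\hat\mu_l-\mu|>t)\le2\exp(-k_lt^2/8)$ (Pinelis, 1994). Also, $|\mu-\mu_l|\le|\mu-\hat\mu_l|+\mathbb E_l|\mu-\hat\mu_l|$. Hence

$$\big\|[\,|\mu-\mu_l|-2r_l]_+\big\|_2\le Cr_l\exp(-w/16).$$

For $l\ge1$, put $d_l=|\delta_l|(|\mu-\mu_l|+|\mu-\mu_{l-1}|)$ and $b_l=\|\delta_l\|_2+\exp(-w/16)$. Since $|\delta_l|\le2$, we get $\|d_l\|_2\le Cr_lb_l$.

**Using convexity.** Define

$$\chi_l=\mathbb E_l\langle\nabla A-\nabla A_l,\mu-\mu_l\rangle=\mathbb E_lf(\mu)-A_l(\mu_l).$$

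The law of total covariance gives $\chi_{l-1}=\mathbb E_{l-1}[\chi_l+\langle\delta_l,\mu_l-\mu_{l-1}\rangle]$. Since $\|\chi_l\|_2\le Cr_l\to0$, it follows that

$$\|\chi_{l-1}\|_2\le\sum_{j\ge l}\|d_j\|_2.$$

Every $A_l$ with $l\ge0$ lies below $f$, and Jensen's inequality gives $0\le f(\mu_l)-A_l(\mu_l)\le\chi_l$. For $l\ge1$, the affine function $A_l-A_{l-1}$ is therefore at least $-\chi_l$ at $\mu_l$ and at most $\chi_{l-1}$ at $\mu_{l-1}$. Its gradient is $\delta_l$, so

$$|(A_l-A_{l-1})(\mu)|\le\chi_l+\chi_{l-1}+d_l.$$

Replacing $\mu$ by $\tilde\mu$ adds at most $r_l\|\delta_l\|_2$ in $L^2$. Consequently,

$$\|(A_l-A_{l-1})(\tilde\mu)\|_2\le Cr_l\sum_{j\ge l}2^{l-j}b_j.$$

**Conclusion.** We have $\lambda_l\ge\frac34r_l^2$. By Young's convolution inequality and (8),

$$\mathbb E_\pi T^2\le C+C\sum_{l=1}^J\Big(\sum_{j\ge l}2^{l-j}b_j\Big)^2\le C\big(1+J\exp(-w/8)\big)\le C.$$

Finally, $0\le f(\mu)-A_J(\mu)\le\chi_J+2|\mu-\mu_J|$, so the squared bias has prior mean at most $C4^{-J}$. Thus $\int\Phi\,d\pi\le C$ for every prior. ∎

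## B Limitations

First, the model requires conditionally independent repeated labels, and a few comparisons receive very many. The lower bounds are worst-case. Smoothness of $p$ or near-unanimous annotators may lower the cost. We report no experiments.

Second, the excess-risk lower bounds concern learners that return a member of a finite class. For log-linear policies, we prove the parameter-error lower bounds of Corollary 1.

Third, Section 4.2 is computationally efficient for objective (1), but Theorem 4 searches the policy class and Theorem 5 obtains its estimator from a minimax argument. For fully adaptive learning of the tri-level objective, our bounds leave a gap of $m\log\log(1/\varepsilon)$ when $D\ge\log(m/\varepsilon)$.
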